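# An elementary proof of least squares consistency in a groupwise additive multiple-index model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhang, Liang and Zhu (2015) showed that, under a linearity condition, one least squares fit estimates scalar multiples of all index vectors of a groupwise additive multiple-index model. The rate is $\sqrt{d/n}$ for $d=o(n/\log n)$ predictors. We give a short, self-contained proof of this rate over the same range of $d$. We assume that the covariance matrix and a truncated, standardized second moment matrix of the predictors are bounded below, and that the standardized least squares score has second moment $O(d)$. These explicit assumptions take the place of the original regularity conditions. The proof replaces matrix concentration theory by a scalar identity for the effect of adding one observation. When the standardized linear combinations of the predictors have uniformly bounded fourth moments, a separate short argument shows that $d=o(n)$ suffices.

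*Key words and phrases:* Diverging dimension, index estimation, least squares, leave-one-out, smallest eigenvalue.

## 1. Introduction

Regression problems with many predictors call for models that are more flexible than the linear model and can still be estimated accurately. Index models meet this need by letting the response depend nonlinearly on a few linear combinations of the predictors. Under a condition on the design, these combinations can be estimated without estimating any link function. Li and Duan (1989) developed this idea for a single index, and Wang, Xu and Zhu (2012) used it in high dimensions.

Let $Y\in\mathbb R$ be a response, and let the predictor $V=(V_1^\top,\ldots,V_K^\top)^\top\in\mathbb R^d$ consist of groups $V_k\in\mathbb R^{p_k}$. The groupwise additive multiple-index model is

$$
Y=\sum_{k=1}^K g_k(\beta_k^\top V_k)+\epsilon, \tag{1.1}
$$

with unknown functions $g_k$ and an error $\epsilon$ independent of $V$. Theorem 1 of Wang, Zhang, Liang and Zhu (2015), hereafter WZLZ, states that the least squares slope estimates all the $\beta_k$, suitably rescaled, at the rate $\sqrt{d/n}$ when $d=o(n/\log n)$. This is the basic theorem of their framework and the subject of the present paper. We do not revisit their two-stage and penalized estimators.

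The difficulty lies in bounding the smallest eigenvalue of the sample Gram matrix when $d$ is almost as large as $n$. Several methods are known. For bounded designs, one can use matrix concentration, as in Hsu, Kakade and Zhang (2014). This rests on the Golden–Thompson inequality (Ahlswede and Winter 2002), on Lieb's concavity theorem (Tropp 2012), or on symmetrization and a matrix Khintchine inequality (Tropp 2016). For designs with fourth moments, Oliveira (2016) combined a PAC-Bayesian inequality with truncation and Bennett's inequality. Srivastava and Vershynin (2013) and Yaskov (2014) used barrier arguments, and Koltchinskii and Mendelson (2015) used empirical processes. The rate follows quickly once such a bound is quoted, but the quoted bound then contains nearly all of the work.

We prove the required bound directly, using the spectral theorem, monotonicity of eigenvalues, and the inequalities of Hölder and Markov. The bound itself is known: up to constants, it is the lower matrix Chernoff inequality for truncated observations. Our contribution is the shorter route to it.

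The closest earlier argument is that of Mourtada and Rosasco (2022). They avoided matrix concentration for well-specified ridge regression by combining exchangeability with the rank-one update of a matrix inverse. We carry this idea over to the matrix exponential, which controls the smallest eigenvalue and so handles unpenalized least squares in the nonlinear model (1.1). The use of the trace exponential comes from Ahlswede and Winter (2002). Differential inequalities for its mean appear in Mackey et al. (2014), where they are derived from exchangeable pairs.

One qualification is needed. The conditions (A1)–(A7) of WZLZ are stated only in a supplementary file that was not available to us, so we have not checked that they imply our conditions (R1)–(R3). The estimator, the rate and the range of $d$ are the same as theirs. We show that our conditions follow from several customary sets of assumptions, and that none of the three can be deleted.

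Section 2 states the theorem and discusses its conditions. Section 3 treats partially linear single-index models, and removes the logarithm for designs with fourth moments. The proofs are in the supplementary material that follows Section 3, where Section S1 contains the whole proof of the rate.

## 2. Identifiability and estimation

The law of $(V,Y)$, including $d$ and $K$, may depend on $n$. We assume that $V$ and $Y$ have finite second moments and that $\Sigma=\operatorname{Cov}(V)$ is positive definite. We write $\|\cdot\|$ for the Euclidean norm and $\succeq$ for the positive semidefinite order. The population least squares slope is

$$
\beta_{LS}=\Sigma^{-1}\operatorname{Cov}(V,Y). \tag{2.1}
$$

Let $S$ be the $d\times K$ block diagonal matrix with blocks $\beta_1,\ldots,\beta_K$. The linearity condition requires that

$$
E(V\mid S^\top V)\ \text{ be an affine function of }S^\top V. \tag{2.2}
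$$

The next result is Proposition 1 of WZLZ. We include its standard proof for completeness.

**Proposition 1.** *Under (1.1) and (2.2), $\beta_{LS}=(\phi_1\beta_1^\top,\ldots,\phi_K\beta_K^\top)^\top$ for some scalars $\phi_1,\ldots,\phi_K$.*

Thus $\beta_{LS}$ determines the direction of $\beta_k$ whenever $\phi_k\ne0$. WZLZ absorb $\phi_k$ into $\beta_k$, whereas we keep it visible.

Given independent copies $(v_i,y_i)$, $i=1,\ldots,n$, of $(V,Y)$, the estimator is the least squares slope for the centered data,

$$
\hat\beta_{LS}=(\hat\beta_1^\top,\ldots,\hat\beta_K^\top)^\top
=\Big\{\sum_{i=1}^n(v_i-\bar v)(v_i-\bar v)^\top\Big\}^{-1}\sum_{i=1}^n(v_i-\bar v)(y_i-\bar y). \tag{2.3}
$$

Define the standardized predictor, its version with an intercept, and the population residual by

$$
U=\Sigma^{-1/2}(V-EV),\qquad W=(1,U^\top)^\top,\qquad \eta=Y-EY-\beta_{LS}^\top(V-EV).
$$

By construction, $E(WW^\top)=I_{d+1}$ and $E(\eta W)=0$. The residual $\eta$ contains the nonlinear part of (1.1), so in general $E(\eta\mid V)\neq0$. We use the following conditions, in which $c,C>0$ do not depend on $n$.

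(R1) $\lambda_{\min}(\Sigma)\ge c$.

(R2) $E(\eta^2\|W\|^2)\le Cd$.

(R3) $E\{WW^\top\mathbf 1(\|W\|^2\le Cd)\}\succeq cI_{d+1}$.

Since $E\|W\|^2=d+1$, condition (R3) says that observations of ordinary length carry a fixed share of the second moment in every direction.

**Theorem 1.** *Assume (R1)–(R3). For every $\delta\in(0,1)$, with probability at least $1-\delta-(d+1)\exp\{-cn/(8Cd)\}$, the estimator (2.3) exists and*

$$
\|\hat\beta_{LS}-\beta_{LS}\|^2\le\frac{16C}{c^3\delta}\cdot\frac dn. \tag{2.4}
$$

*In particular, if $d=o(n/\log n)$, then $\|\hat\beta_{LS}-\beta_{LS}\|=O_P(\sqrt{d/n})$. If (1.1) and (2.2) hold as well, then*

$$
\max_{1\le k\le K}\|\hat\beta_k-\phi_k\beta_k\|=O_P(\sqrt{d/n}).
$$

WZLZ write $d_0$ for $d$, and we read their $O(\cdot)$ as order in probability. The next proposition shows that familiar assumptions imply ours. It is not used in the proof of Theorem 1.

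**Proposition 2.** *Let $L>0$, $a>0$ and $q>2$ be constants.*

*(i) Condition (R3) holds, for suitable $c$ and $C$, under any one of the following:*

- *(M1) $\|U\|^2\le Ld$ almost surely;*
- *(M2) $E|u^\top U|^q\le L$ for all unit vectors $u\in\mathbb R^d$;*
- *(M3) $P(|u^\top W|\ge a)\ge a$ for all unit vectors $u\in\mathbb R^{d+1}$.*

*(ii) Given (R1), condition (R2) holds, for suitable $C$, under any one of the following:*

- *(N1) (M1) holds and $\operatorname{Var}(Y)\le L$;*
- *(N2) $E(\eta^2\mid V)\le L$ almost surely;*
- *(N3) $\eta$ and every coordinate of $V-EV$ have fourth moment at most $L$;*
- *(N4) (M2) holds with $q=4$, and $E(Y-EY)^4\le L$.*

**Remark 1.** Condition (R3) serves only to bound the smallest eigenvalue of the sample second moment matrix of $W$. If that eigenvalue is assumed to be bounded away from zero in probability, then Step 1 of the proof gives the rate without (R3). The proof also gives the rate when the level $Cd$ in (R3) is replaced by any $r_n=o(n/\log n)$: take $t_0=1/(2r_n)$ in Step 3.

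**Remark 2.** None of the three conditions can simply be deleted. Take $d=1$ and $Y=V+\epsilon$, with independent $V\sim N(0,\tau^2)$ and $\epsilon\sim N(0,\sigma^2)$. The estimation error has exact order $\sigma/(\tau\sqrt n)$. The rate therefore fails if $\tau\to0$ with $\sigma=1$, which violates only (R1). It also fails if $\sigma\to\infty$ with $\tau=1$, which violates only (R2). Next, keep $\sigma=1$, and let $V=\pm n$ with probability $1/(2n^2)$ each and $V=0$ otherwise. Only (R3) is violated, and all the $v_i$ vanish with probability tending to one.

**Remark 3.** Under (R1)–(R3), the range of $d$ cannot be enlarged to $O(n/\log n)$. Let $V$ be uniform on the $2d$ signed coordinate vectors of length $\sqrt d$, and let $Y$ be its first coordinate plus standard normal noise. The estimator exists only if every coordinate is sampled. By the coupon collector theorem, this has probability tending to zero when $d\sim2n/\log n$. This is the usual sharpness example for matrix Chernoff bounds; see Tropp (2015, Chapter 5).

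## 3. Applications

### 3.1. Partially linear single-index models

The model $Y=\alpha^\top X+g(\gamma^\top Z)+\epsilon$ (Carroll et al. 1997) is the case of (1.1) with $K=2$, $V=(X^\top,Z^\top)^\top$ and $g_1(t)=t$. Theorem 1 therefore gives the conclusion of Corollary 1 of WZLZ.

**Corollary 1.** *In this model, assume (2.2), (R1)–(R3) and $d=o(n/\log n)$. Then both $\|\hat\beta_1-\phi_1\alpha\|$ and $\|\hat\beta_2-\phi_2\gamma\|$ are $O_P(\sqrt{d/n})$.*

### 3.2. Designs with fourth moments: Removing the logarithm

The design in Remark 3 has fourth moments of order $d$. When fourth moments stay bounded, Oliveira (2016) showed that no logarithm is needed. The rate in this case also has a short proof.

**Theorem 2.** *Assume (R1), (R2), and (M2) with $q=4$. Then the two $O_P$ conclusions of Theorem 1 hold whenever $d=o(n)$, the second again under (1.1) and (2.2).*

The proof evaluates the Rayleigh quotient of the Gram matrix at one independent Gaussian vector. Testing an extreme eigenvalue with a random vector is an idea from numerical analysis (Dixon 1983). The argument can also be viewed as a reduced form of the Gaussian smoothing in Audibert and Catoni (2011) and Oliveira (2016), without relative entropy or truncation. Its bound on the failure probability is weaker than Oliveira's, but suffices for a rate in probability.

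## Supplementary material

Let $(w_i,\eta_i)$ be the copy of $(W,\eta)$ obtained from $(v_i,y_i)$, and put

$$
A=\sum_{i=1}^n w_iw_i^\top,\qquad \xi=\sum_{i=1}^n\eta_iw_i .
$$

### S1. Proof of Theorem 1

*Step 1: The normal equations.* We have $y_i=\theta^\top w_i+\eta_i$, where $\theta=(EY,\ \beta_{LS}^\top\Sigma^{1/2})^\top$. If $A$ is invertible, the least squares coefficient of $y_i$ on $w_i$ is $\theta+A^{-1}\xi$. This fit is a reparametrization of the fit of $y_i$ on $v_i$ with an intercept. Hence (2.3) exists, and the last $d$ coordinates of $\theta+A^{-1}\xi$ are $\Sigma^{1/2}\hat\beta_{LS}$. The summands of $\xi$ are independent and have mean zero, so (R1) and (R2) give

$$
\|\hat\beta_{LS}-\beta_{LS}\|^2\le\frac{\|\xi\|^2}{c\,\lambda_{\min}(A)^2},\qquad
E\|\xi\|^2=nE(\eta^2\|W\|^2)\le Cnd. \tag{S.1}
$$

*Step 2: Adding one observation.* Write $w=w_n$ and $B=A-ww^\top$, and consider the nonnegative functions

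$$
f(t)=w^\top e^{-tB}w,\qquad h(t)=w^\top e^{-tA}w,\qquad t\ge0 .
$$

Since $A-B=ww^\top$, the derivative of $s\mapsto w^\top e^{-sB}e^{-(t-s)A}w$ is $f(s)h(t-s)$. Integration over $[0,t]$ gives Duhamel's identity

$$
f(t)-h(t)=\int_0^t f(s)h(t-s)\,ds .
$$

In particular, $h\le f$. By the spectral theorem, $f$ is a nonnegative combination of exponentials, so Hölder's inequality gives $f(s)\le f(0)^{1-s/t}f(t)^{s/t}$ for $0<s<t$. The integrand is therefore at most $f(s)f(t-s)\le f(0)f(t)$. As $f(0)=\|w\|^2$, we obtain

$$
h(t)\ge(1-t\|w\|^2)f(t). \tag{S.2}
$$

*Step 3: Averaging.* Let $m(t)=E\operatorname{tr}e^{-tA}$ and $t_0=1/(2Cd)$. We may differentiate under the expectation, because $0\le\operatorname{tr}(Ae^{-tA})\le\operatorname{tr}A$ and $\operatorname{tr}A$ is integrable. For $0<t\le t_0$,

$$
\begin{aligned}
-m'(t)&=E\sum_{i=1}^n w_i^\top e^{-tA}w_i=nEh(t) &&\text{by exchangeability}\\
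&\ge\frac n2\,E\{w^\top e^{-tB}w\,\mathbf 1(\|w\|^2\le Cd)\} &&\text{by (S.2) and } h\ge0\\
&\ge\frac{cn}2\,E\operatorname{tr}e^{-tB} &&\text{by (R3), as $w$ is independent of $B$}\\
&\ge\frac{cn}2\,m(t) &&\text{as }\lambda_j(B)\le\lambda_j(A)\text{ for all }j.
\end{aligned}
$$

Since $m(0)=d+1$, it follows that $m(t_0)\le(d+1)e^{-cnt_0/2}$. Also $e^{-t_0\lambda_{\min}(A)}\le\operatorname{tr}e^{-t_0A}$, so Markov's inequality yields

$$
P\{\lambda_{\min}(A)\le cn/4\}\le e^{cnt_0/4}m(t_0)\le(d+1)\exp\Big(-\frac{cn}{8Cd}\Big). \tag{S.3}
$$

By Markov's inequality again, $\|\xi\|^2\le Cnd/\delta$ with probability at least $1-\delta$. Together with (S.1) and (S.3), this proves (2.4). The right side of (S.3) tends to zero when $d=o(n/\log n)$, which gives the rate. Finally, by Proposition 1, each $\hat\beta_k-\phi_k\beta_k$ is a subvector of $\hat\beta_{LS}-\beta_{LS}$. ∎

### S2. Proofs of Propositions 1 and 2

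*Proof of Proposition 1.* Let $b\in\mathbb R^d$ satisfy $b^\top\Sigma S=0$. Then $E(b^\top V\mid S^\top V)$ is uncorrelated with $S^\top V$. By (2.2) it is also affine in $S^\top V$, so it is constant. Because $E(Y\mid V)$ is a function of $S^\top V$, we get

$$
b^\top\Sigma\beta_{LS}=\operatorname{Cov}\{b^\top V,E(Y\mid V)\}=0.
$$

This holds for every such $b$, so $\Sigma\beta_{LS}$ lies in the column space of $\Sigma S$. Thus $\beta_{LS}=S\phi$ for some $\phi\in\mathbb R^K$. ∎

*Proof of Proposition 2.* (i) Let $F=\{\|W\|^2>Cd\}$, so that $P(F)\le2/C$ by Markov's inequality. Fix a unit vector $u\in\mathbb R^{d+1}$, and recall that $E(u^\top W)^2=1$.

Under (M1), $P(F)=0$ for $C=L+1$. Under (M2), the inequalities of Hölder and Minkowski give

$$
E\{(u^\top W)^2\mathbf 1_F\}\le(1+L^{1/q})^2(2/C)^{1-2/q},
$$

which is at most $1/2$ for large $C$. Under (M3), $E\{(u^\top W)^2\mathbf 1_{F^c}\}\ge a^2(a-2/C)=a^3/2$ for $C=4/a$.

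(ii) By orthogonality, $\operatorname{Var}(Y)=\|\Sigma^{1/2}\beta_{LS}\|^2+E\eta^2$. Case (N1) follows from this and $\|W\|^2\le(L+1)d$. Case (N2) follows from $E\|W\|^2=d+1$.

In the other two cases, by the Cauchy–Schwarz inequality, it suffices to show that $E\eta^4=O(1)$ and $E\|U\|^4=O(d^2)$. We use $\|z\|^4\le d\sum_jz_j^4$ for $z\in\mathbb R^d$. Under (N3), $E\|U\|^4\le c^{-2}E\|V-EV\|^4\le c^{-2}Ld^2$. Under (N4), $E\|U\|^4\le Ld^2$ and

$$
(E\eta^4)^{1/4}\le L^{1/4}+L^{1/4}\|\Sigma^{1/2}\beta_{LS}\|\le L^{1/4}+L^{1/2}.\qquad ∎
$$

### S3. Proof of Theorem 2

By (S.1), it suffices to show that $P\{\lambda_{\min}(A)\le n/4\}\to0$. Put $\kappa=(1+L^{1/4})^4$ and $s=n/(16\kappa)$. For a fixed unit vector $u$, we have $E(u^\top W)^2=1$ and $E(u^\top W)^4\le\kappa$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Markov's inequality with $t=1/(2\kappa)$ gives

$$
P(u^\top Au\le n/2)\le e^{tn/2}(1-t+\kappa t^2/2)^n\le e^{-2s}. \tag{S.4}
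$$

Let $G\sim N(0,I_{d+1})$ be independent of the data. Let $\mu_0\le\cdots\le\mu_d$ be the eigenvalues of $A$, and let $G_0,\ldots,G_d$ be the coordinates of $G$ in a corresponding orthonormal eigenbasis, chosen as a measurable function of $A$. By rotation invariance, these coordinates are independent standard normal variables and are independent of $A$. Moreover,

$$
\frac{G^\top AG}{\|G\|^2}\le\mu_0+\frac{T}{G_0^2},\qquad\text{where } T=\sum_{j=1}^d\mu_jG_j^2\ \text{ and }\ ET\le E\operatorname{tr}A=n(d+1).
$$

The variable $G_0$ is independent of $(\mu_0,T)$. Applying (S.4) conditionally on $G$, we obtain

$$
P(G_0^2\ge s)\,P(\mu_0\le n/4,\ T\le ns/4)\le P\Big(\frac{G^\top AG}{\|G\|^2}\le\frac n2\Big)\le e^{-2s}.
$$

Since $(\sqrt s+x)^2/2\le s+x^2$, we have $P(G_0^2\ge s)\ge\sqrt{2/\pi}\int_0^\infty e^{-s-x^2}dx=e^{-s}/\sqrt2$. Markov's inequality for $T$ now gives

$$
P(\mu_0\le n/4)\le\sqrt2\,e^{-n/(16\kappa)}+\frac{64\kappa(d+1)}{n},
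$$

which tends to zero when $d=o(n)$. ∎
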